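# Distribution-free node regression on sparse latent position graphs

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction, motivation and notations
2. Smoothing properties of edges
3. Compression of Latent Position Models
4. $L^2$ convergence to the Bayes predictor
5. Lower bounds

## 1 Introduction, motivation and notations

### 1.1 Regression without smoothness

Suppose that we observe covariates $X_i$ and labels $Y_i=f(X_i)+\epsilon_i$. If $f$ is only known to be bounded, no estimator approaches the Bayes risk uniformly over all models [GKKW02]. Uniform rates require assumptions, and the usual rate $n^{-2\beta/(2\beta+d)}$ depends on the smoothness $\beta$ and the dimension $d$ [Tsy08].

We show that this changes when the covariates are seen only through a sparse graph. At bounded degree, a single estimator comes within $n^{-1+o(1)}$ of the Bayes risk, on average over the number of labeled nodes. This holds uniformly over all latent spaces, all kernels and all bounded regression functions. We also determine, up to a constant factor, the degree at which uniform learning becomes impossible.

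### 1.2 Node regression in Latent Position Models

A model is a quadruple $\theta=(\mathcal X,p,k,f)$. Here $(\mathcal X,p)$ is any probability space, $k:\mathcal X^2\to[0,1]$ is symmetric and measurable, and $f:\mathcal X\to[-B,B]$ is measurable. Given $1\le D\le n$ and $\lambda=D/n$, the data are generated as follows.

1. Unobserved positions $X_1,\dots,X_n$ are drawn independently from $p$.
2. Given the positions, the edges $a(i,j)$, $i<j$, are independent Bernoulli variables with parameters $\lambda k(X_i,X_j)$. We write $A$ for the resulting graph.
3. The labels are $Y_i=f(X_i)+\epsilon_i$, with independent standard Gaussian noise. Any other known positive noise level reduces to this one by scaling.

All expected degrees are at most $D$.

Gjorgjevski [Gjo22] formulates node regression as the estimation of a conditional expectation of $f(X_n)$, and studies the Graphical Nadaraya Watson (GNW) estimator, which averages the labels of the neighbours. He observes that its concentration does not depend on the latent space. His control of its bias, however, needs Hölder continuity and a convolution kernel, and suffers from the dimension.

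Later work [GKBD24] obtains classical nonparametric rates for radial kernels and growing degrees. Tang, Sussman and Priebe [TSP13] prove consistency for universal kernels in dense graphs, without a uniform rate. Guarantees for classes of graph neural networks appear in [CDKS26, KV26]. At bounded degree, [BFJ23] finds the best local rule for a known block model.

Our benchmark is the best of all rules, local or not, for the true unknown model. Estimating the kernel and plugging it in is not an option, since the kernel cannot be estimated consistently at bounded degree [KTV17]. The closest analogue is the nearly parametric regret of empirical Bayes estimators of normal means [JZ09], where there is no graph. To our knowledge, no uniform bound tending to zero was known for our problem.

### 1.3 Notation, framework and main results

**Notation** We write $L=L_1=\log n$ and $L_{h+1}=\log L_h$. The least $h$ with $L_h\le1$ is $\log^*n$, and $\lg$ is the logarithm in base 2. Constants $c,C>0$ depend only on $B$, and $n$ is assumed large. As in [Gjo22], $T_k(g)(x)=\int k(x,z)g(z)\,p(dz)$.

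**Framework** To predict at node $m$ we are given the whole graph and the labels $Y_1,\dots,Y_{m-1}$. The Bayes predictor, which knows $\theta$, is
$$f_m^*=E_\theta\big(f(X_m)\mid A,Y_1,\dots,Y_{m-1}\big).$$
An estimator $\hat f_m$ uses the same data but knows only $n$, $D$ and $B$. Its excess risk is
$$E_\theta(\hat f_m-f(X_m))^2-E_\theta(f_m^*-f(X_m))^2=E_\theta(\hat f_m-f_m^*)^2.$$
We study
$$R(n,D)=\inf_{\hat f}\sup_\theta\frac1n\sum_{m=1}^nE_\theta(\hat f_m-f_m^*)^2,\qquad R_{\rm last}(n,D)=\inf_{\hat f}\sup_\theta E_\theta(\hat f_n-f_n^*)^2 .$$
The first quantity averages over the number of labeled nodes. The second concerns a single unlabeled node, as in [Gjo22]. The suprema run over all models. Both quantities are at most $B^2$ and nondecreasing in $D$.

**Main results** The following statements are proved in Theorems 2 to 5.

1. *Uniform learning stops at logarithmic degree.* If $D\le c\log n$, then $R(n,D)\le n^{-c}$. If $D\ge C\log n$, then $R(n,D)=B^2-o(1)$.

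2. *Below that degree, the rate is governed by iterated logarithms.* Fix $h\ge1$. If $\exp(L_{h+2}^3)\le D=o(L_h)$, then
$$n^{-\frac{h}{h+1}-o(1)}\le R(n,D)\le n^{-\frac{h}{h+4}+o(1)}.$$
In particular, $R(n,D)=n^{-1+o(1)}$ if and only if $\log^*n-\log^*D\to\infty$.

3. *At bounded degree the rate is almost parametric.* For every fixed $D\ge1$,
$$n^{-1+\frac{1-o(1)}{\log^*n}}\le R(n,D)\le n^{-1+\frac{4+o(1)}{\log^*n}}.$$

4. *A single unlabeled node.* All these lower bounds also hold for $R_{\rm last}$. If $\log^*n-\log^*D\to\infty$, then $R_{\rm last}(n,D)\le n^{-1/2+o(1)}$.

Sparsity thus plays the role of smoothness, with $h$ in the place of $2\beta/d$. The estimator is an explicit finite mixture, but we do not give an efficient algorithm for it. We also do not close the gap between the constants 1 and 4.

## 2 Smoothing properties of edges

In this section we show that the likelihood of a tree-shaped neighbourhood, as a function of the position of its root, is close to a low-dimensional subspace. Lemma 1 shows that each edge improves the approximation exponent by $1/2$. Lemma 2 shows that branching loses almost nothing. Lemma 3 turns such approximations into a quadrature rule. The first two lemmas are in the tradition of inequalities for approximation numbers [Pie87].

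Throughout the section $\mathcal X$ is finite. We fix an integer $h\ge1$ and $0<\eta\le1/4$. The letter $K$ denotes a quantity of the form $(h/\eta)^{Ch}$, where $C$ may change from line to line.

For a map $m$ from $\mathcal X$ to a Hilbert space, set
$$w_j(m)=\min_{\dim V<j}\ \max_x\operatorname{dist}(m(x),V),\qquad \|m\|_\rho=\sup_{j\ge1}j^\rho w_j(m),$$
where $V$ ranges over linear subspaces. In particular $\|m\|_0=w_1(m)=\max_x\|m(x)\|$.

**Lemma 1** Let $\pi$ be a probability on $\mathcal X$, let $|\kappa|\le1$, and put $m'(x)=\int\kappa(x,y)m(y)\,\pi(dy)$. Then, for $\rho\ge0$,
$$\|m'\|_{\rho+1/2}\le2^{\rho+1/2}\|m\|_\rho.$$

*Proof.* Let $V$ attain $w_j(m)$, and let $r(y)$ be the component of $m(y)$ orthogonal to $V$. The operator $g\mapsto\int gr\,d\pi$ on $L^2(\pi)$ has Hilbert-Schmidt norm at most $w_j(m)$. Its $j$-th singular value is therefore at most $j^{-1/2}w_j(m)$. Add its first $j-1$ left singular vectors to $V$. Since $\|\kappa(x,\cdot)\|_{L^2(\pi)}\le1$ for every $x$, we get $w_{2j}(m')\le w_{2j-1}(m')\le j^{-1/2}w_j(m)$. □

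**Lemma 2** Let $1/2\le\rho\le h$ and $m(x)=m_1(x)\otimes\dots\otimes m_d(x)$. Then
$$\|m\|_{\rho-\eta}\le K^d\prod_{a=1}^d\|m_a\|_\rho .$$

*Proof.* Assume $\|m_a\|_\rho=1$. Taking differences of projections on the optimal subspaces for $j=1,2,4,\dots$, write $m_a=\sum_{l\ge0}m_{a,l}$. Here $m_{a,l}$ takes values in a space of dimension at most $4\cdot2^l$, and $\|m_{a,l}\|_0\le2\cdot2^{-l\rho}$.

Expand the tensor product. A term with indices $l_1,\dots,l_d$ of sum $l$ has dimension at most $4^d2^l$ and norm at most $2^d2^{-l\rho}$. Let $\zeta=\eta/(1+h)$ and $Z=\sum_{l\ge0}2^{-\zeta l}\le C/\zeta$. For any $\tau>0$, the terms with $2^l\le\tau$ have total dimension at most $(4Z)^d\tau^{1+\zeta}$. The other terms have total norm at most $(2Z)^d\tau^{-(\rho-\zeta)}$.

Choose $\tau$ so that the first bound equals $j/2$. Then $w_j(m)\le K^dj^{-(\rho-\zeta)/(1+\zeta)}$, and $(\rho-\zeta)/(1+\zeta)\ge\rho-\eta$. □

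**Messages** Consider a rooted tree of depth at most $h$. Vertices at depth exactly $h$ form the *boundary*, and the others are *interior*. The root has position $x$. Every other vertex $v$ has an independent position with an arbitrary law $\pi_v$. Each edge $vw$ carries a sign, equal to $+1$ with probability $k(X_v,X_w)$. Each interior vertex carries a label.

Let $\omega$ consist of the signs, the interior labels and the boundary positions. Let $\nu$ be the product law under which signs are uniform, labels are standard Gaussian, and boundary positions have laws $\pi_v$. The *message* $m(x)\in L^2(\nu)$ is the density of $\omega$ when the root is at $x$.

**Corollary 1** If the tree has at most $b$ vertices, then $\|m\|_\rho\le K^b$ for $\rho=(h-1)(1/2-\eta)$.

*Proof.* Put $\kappa=2k-1$. The message $m_v$ of the subtree at an interior vertex $v$ is a tensor product of a label factor and one factor for each child.

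The label factor is $g(x)=e^{f(x)Y-f(x)^2/2}$. Its Hermite coefficients are $f(x)^i/\sqrt{i!}$, so $w_j(g)^2\le\sum_{i\ge j-1}B^{2i}/i!\le Ce^{-j}$. Hence $\|g\|_h\le K$.

A boundary child $w$ with edge sign $s$ contributes $1+s\kappa(x,X_w)$, which has norm at most 2. An interior child contributes
$$e_w(x)=\int m_w\,d\pi_w+s\int\kappa(x,y)m_w(y)\,\pi_w(dy).$$
The first term does not depend on $x$ and adds one dimension. Lemma 1 thus gives $\|e_w\|_{\rho'+1/2}\le K\|m_w\|_{\rho'}$ for $0\le\rho'\le h$.

We start with exponent 0 at depth $h-1$. By Lemma 2, each step towards the root gains $1/2-\eta$. Every vertex contributes a bounded number of factors $K$. □

The next lemma uses the cube method of [DT04], with a choice of direction borrowed from sub-isotropic rounding [Ban19].

**Lemma 3** Let $p$ be uniform on $\mathcal X$, and let $N\le|\mathcal X|$ and $J$ be positive integers. Let $V$ be a space of functions of dimension at most $N$ that contains the constants. Let $\Phi$ be a Hilbert-valued map and $\mathcal F$ a finite nonempty family of functions. There is a probability $p'$ with at most $3NJ$ atoms such that $u=p'-p$ annihilates $V$ and
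$$\Big\|\int\Phi\,du\Big\|^2\le\frac4N\|\Phi\|_0^2,\qquad\Big|\int\phi\,du\Big|\le\sqrt{\frac{2\log(8|\mathcal F|)}J}\,\|\phi\|_\infty\quad(\phi\in\mathcal F).$$

*Proof.* Start from the weights $z^0_x=N/|\mathcal X|$. Suppose that $M\ge2N$ of the current weights lie in $(0,1)$. The vectors supported on these coordinates and orthogonal to $V$ form a space of dimension at least $M/2$. The Gram matrix of the corresponding $\Phi(x)$ has trace at most $M\|\Phi\|_0^2$. So this space contains a vector $v\ne0$ with $\|\sum_x v_x\Phi(x)\|^2\le2\|\Phi\|_0^2|v|^2$.

Move along $v$ or $-v$ until a new weight reaches 0 or 1, choosing the direction at random so that the move has mean zero. Repeat until fewer than $2N$ weights are fractional.

The final vector $z$ has sum $N$, so $z/N$ is a probability with at most $3N$ atoms. It has mean $p$ and agrees with $p$ on $V$. By orthogonality of martingale increments,
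$$E\Big\|\sum_x(z_x-z_x^0)\Phi(x)\Big\|^2\le2\|\Phi\|_0^2\,E|z-z^0|^2\le2N\|\Phi\|_0^2.$$
Let $p'$ be the average of $J$ independent copies of $z/N$. The first claimed inequality fails with probability at most $1/2$, by Markov's inequality. The second fails with probability at most $1/4$, by Hoeffding's inequality and a union bound. □

## 3 Compression of Latent Position Models

In this section we construct one law $Q$ that is close in Kullback-Leibler divergence to the law $P_\theta$ of $(A,Y)$ for every $\theta$. We change the latent distribution one node at a time, as in Lindeberg's method, until only a few positions remain. Lemma 4 controls the neighbourhoods, Lemma 5 converts transport bounds into divergence bounds, and Lemma 6 performs the replacement. Exact reductions of hidden variables by Carathéodory's theorem are known [RGW18], but their size is exponential in the number of observed variables.

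We keep $h,\eta,K$ from Section 2 and fix $t\ge1$ such that
$$3De^t\le L_h.\tag{1}$$
Put $b=\lceil2L/t\rceil$ and $h'=h(1-2\eta)$. Since $t\le\log L$, any factor $e^{Ch\sqrt L\log L}$ can be absorbed into $K^b$.

We generate $A$ in two stages. First draw an Erdős-Rényi graph $G$ with parameter $\lambda$. Then give each edge $ij$ of $G$ a sign, equal to $+1$ with probability $k(X_i,X_j)$. The graph $A$ consists of the positive edges. The law of $G$ does not depend on $\theta$.

A node is *good* if its ball of radius $h$ in $G$ induces a tree with at most $b$ vertices. Otherwise it is *bad*.

**Lemma 4** We have $E\sum_{i\text{ bad}}(1+\deg_Gi)\le K^b$.

*Proof.* By comparison with a branching process, the size $S_l$ of a ball of radius $l$ satisfies $\log Ee^{tS_l}\le u_l$, where $u_0=t$ and $u_{l+1}=t+D(e^{u_l}-1)$.

Let $a=De^t$. Then $u_1\le2a$ and $u_{l+1}\le ae^{u_l}$. The numbers $v_l=u_l+\log(2a)$ therefore satisfy $v_1\le3a$ and $v_{l+1}\le e^{v_l}$. By (1) we get $u_h\le L$, so $P(S_h>b)\le ne^{-tb}\le1/n$.

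If the ball is not a tree, there is a path of length at most $2h$ from its centre whose end is joined by a further edge to an earlier vertex of the path. This has probability at most $4h^2D^{2h+1}/n$.

Since $D\le L$, the expected number of bad nodes is at most $K^b$. Finally, all degrees are at most $L^2$ except with probability $ne^{-L^2}$. □

We now fix $G$ and consider laws of the signs and labels. Let $W$ be the Wasserstein distance of order one for the metric
$$\sum_eI(s_e\ne s'_e)+\sum_i|y_i-y'_i|.$$
Call a law *regular* if it is a mixture of product laws in which each sign is positive with probability in $[n^{-2},1-n^{-2}]$, and each label is $N(\mu_i,1)$ with $|\mu_i|\le B$. The following argument is due to Polyanskiy and Wu [PW16].

**Lemma 5** If $P'$ and $Q$ are regular, then
$$KL(P\|Q)\le KL(P\|P')+KL(P'\|Q)+CL\,W(P,P').$$
If $P$ is also regular, the term $KL(P\|P')$ can be omitted.

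*Proof.* The log-density of a regular law, relative to uniform signs and standard Gaussian labels, is $(2L+B)$-Lipschitz. The first claim follows from
$$KL(P\|Q)=KL(P\|P')+KL(P'\|Q)+\int\log\frac{dP'}{dQ}\,d(P-P').$$
For the second, $KL(P\|P')+KL(P'\|P)=\int\log\frac{dP}{dP'}\,d(P-P')\le CL\,W(P,P')$. □

Colour the good nodes greedily, so that two good nodes in the ball of a common good node have different colours. A good node conflicts with at most $b(b-1)$ others, so $b^2$ colours suffice. The colouring depends only on $G$.

**Lemma 6** Suppose that $p$ is uniform on $n^4$ points, and let $P$ be the law of the signs and labels. For each integer $1\le j\le\sqrt n$ there are probabilities $p_1,\dots,p_{b^2}$, each with at most $K^bj$ atoms, with the following property. If $P'$ is obtained by drawing each good node of colour $c$ from $p_c$ instead of $p$, then
$$W(P,P')\le K^b\big(1+nj^{-h'/2}\big).$$

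*Proof.* We choose the $p_c$ in increasing order of $c$. After choosing $p_c$, we change the nodes of colour $c$ one at a time. Write $u_c=p_c-p$.

*Step 1: the cost of one change.* Let $i$ have colour $c$, and let $S_i$ be the set of good nodes of smaller colour in its ball. For $U\subseteq S_i$, let $m_{i,U}$ be the message of this ball when the nodes of $U$ have their new laws and all other non-root nodes have law $p$. When $i$ is changed, the actual message is $m_{i,S_i}$.

Let $\varphi$ be a 1-Lipschitz function of all signs and labels, and let $\bar\varphi(\omega)$ be its conditional expectation given the data $\omega$ of the ball. Given $\omega$, the law of the remaining observations depends only on the boundary positions. The change therefore alters $E\varphi$ by
$$\Big\langle\bar\varphi,\int m_{i,S_i}\,du_c\Big\rangle_{L^2(\nu)}.$$
The law of the boundary positions is unaffected, so we may subtract any function of them from $\bar\varphi$. Subtract the value of $\bar\varphi$ at positive signs and zero labels. What remains has $L^2(\nu)$ norm at most $2b$. The change thus costs at most
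$$2b\,\Big\|\int m_{i,S_i}\,du_c\Big\|\tag{2}$$
in the distance $W$.

*Step 2: expansion in the nodes already changed.* There are too many coloured balls to treat each one separately. We will reduce to those in which few nodes have changed.

Let $\Sigma_{i,U}(x,x')=\langle m_{i,U}(x),m_{i,U}(x')\rangle$. Give each interior vertex $v$ two variables $y_v,y'_v$, equal to $x,x'$ at the root. Give each boundary vertex a single variable $y_v=y'_v$. Integrating out signs and labels shows that $\Sigma_{i,U}$ is the integral of
$$F_i=\prod_{v\text{ interior}}e^{f(y_v)f(y'_v)}\prod_{\text{edges }vw}\big(1+\kappa(y_v,y_w)\kappa(y'_v,y'_w)\big)$$
over the non-root variables, each with the law of its vertex. Note that $|F_i|\le K^b$.

For a good vertex $v$ of colour $c'$, let $\delta_v=u_{c'}$ if $v$ is on the boundary, and otherwise let
$$\delta_v=p_{c'}\otimes p_{c'}-p\otimes p=u_{c'}\otimes p_{c'}+p\otimes u_{c'}.$$
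Let $\Delta_{i,S}$ be the integral of $F_i$ against $\delta_v$ for $v\in S$, and against $p$ in the other non-root variables. Then
$$\Sigma_{i,S_i}=\sum_{S\subseteq S_i}\Delta_{i,S},\qquad\Delta_{i,S}=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\Sigma_{i,U}.\tag{3}$$

*Step 3: choice of $p_c$.* Put $s=\lceil2\sqrt L\rceil$ and $J=\lceil e^{3\sqrt L}\rceil$. Up to isomorphism, the messages $m_{i,U}$ with $i$ of colour $c$ and $|U|\le s$ number at most
$$\Gamma=4^b(1+b^3)^s\le\min(K^b,n^3).$$
Project each of them on a subspace attaining $w_j$. Let $V$ be spanned by the constants and the coordinates of these projections, viewed as functions of $x$. Let $\Phi$ be the direct sum of the residuals. Then $\dim V\le N:=\Gamma j\le n^4$, and Corollary 1 gives $\|\Phi\|_0\le K^bj^{-\rho}$.

Let $\mathcal F$ contain every function of one variable obtained as follows. Take $F_{i'}$ for any good node $i'$. Integrate it against $\delta_v$ for some set of good non-root vertices of colours smaller than $c$. Then freeze all remaining variables but one at arbitrary points. This family depends only on earlier choices, and $\log|\mathcal F|\le CL^2$.

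Let $p_c$ be given by Lemma 3. It has at most $K^bj$ atoms. Since $2\rho+1\ge h'$,
$$\Big\|\int m_{i,U}\,du_c\Big\|^2\le K^bj^{-h'}\quad(|U|\le s),\qquad\Big|\int\phi\,du_c\Big|\le\tfrac12e^{-\sqrt L}\|\phi\|_\infty\quad(\phi\in\mathcal F).\tag{4}$$

*Step 4: conclusion.* The vertices of a set $S\subseteq S_i$ have distinct colours. Integrate $F_i$ against their measures $\delta_v$ in increasing order of colour. By the second part of (4) for those colours, each integration reduces the supremum norm by a factor $e^{-\sqrt L}$. Hence $\|\Delta_{i,S}\|_\infty\le K^bn^{-2}$ when $|S|>s$.

Now integrate (3) against $u_c\otimes u_c$. The sets with $|S|\le s$ produce at most $4^b$ terms, each bounded by the first part of (4). Therefore
$$\Big\|\int m_{i,S_i}\,du_c\Big\|^2\le K^b\big(j^{-h'}+n^{-2}\big).$$
Summing (2) over the good nodes proves the lemma. □

**Theorem 1 (A universal law)** Under (1), there is a law $Q$ for $(A,Y)$, not depending on $\theta$, such that
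$$\sup_\theta KL(P_\theta\|Q)\le n^\gamma,\qquad\gamma=\frac4{4+h(1-2\eta)}+\frac{Ch\log(h/\eta)}t.$$

*Proof.* Take $j=\lceil n^{2/(4+h')}\rceil$. Let $M\le K^bj$ be the bound on the total number of atoms given by Lemma 6. Give all bad nodes one extra colour. Let $\mathcal N$ be the finite set of block models on $\{1,\dots,M\}$ specified by:

- a symmetric kernel with values in $n^{-2}\mathbb Z\cap[n^{-2},1-n^{-2}]$;
- a regression function with values in $n^{-1}\mathbb Z\cap[-B,B]$;
- for each colour, a latent distribution with weights in $(n^3M)^{-1}\mathbb Z$.

Then $\log|\mathcal N|\le K^bj^2$. Let $Q_G$ be the uniform mixture of these models on $G$, which is a regular law. To sample from $Q$, draw $G$, sample from $Q_G$, and keep the positive edges and the labels.

Fix $G$. First consider a model with $p$ uniform on $n^4$ points and $k\in[n^{-2},1-n^{-2}]$. Apply Lemma 6. Next move every bad node $i$ to one fixed atom, at cost at most $\deg_Gi+2B$ in $W$. Finally round the parameters to those of an element $P''$ of $\mathcal N$, at cost at most $C$. Since $KL(P''\|Q_G)\le\log|\mathcal N|$, Lemma 5 gives
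$$KL(P\|Q_G)\le K^bn^{4/(4+h')}+CL\sum_{i\text{ bad}}(1+\deg_Gi).\tag{5}$$

Now let $P$ come from an arbitrary model. Clipping $k$ to $[n^{-2},1-n^{-2}]$ gives a regular law $P^\circ$ with $KL(P\|P^\circ)\le1$ and $W(P,P^\circ)\le1$.

Draw $n^4$ independent points from $p$, let each node choose one of their indices uniformly, and let $\bar P$ be the resulting law with the clipped kernel. Two nodes choose the same index with probability at most $n^{-2}$, so $W(P^\circ,\bar P)\le C$. The law $\bar P$ is a mixture of laws satisfying (5), and so satisfies (5) by convexity. Two applications of Lemma 5 extend (5) to $P$, with an additional term $CL$.

Average over $G$ using Lemma 4, and apply the data processing inequality. Since $K^b\le n^{Ch\log(h/\eta)/t}$, the result follows. □

## 4 $L^2$ convergence to the Bayes predictor

In this section we derive the upper bounds. The estimator is
$$\hat f_m=E_Q(Y_m\mid A,Y_1,\dots,Y_{m-1}).$$
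We first average $Q$ over all permutations of the nodes. As $P_\theta$ is exchangeable, convexity shows that Theorem 1 remains valid. Theorem 2 then follows from the chain rule argument of [YB99]. A single unlabeled node needs a further argument, given in Lemma 7.

**Theorem 2** Under (1), $R(n,D)\le Cn^{\gamma-1}$. In particular:

- if $D\le c\log n$, then $R(n,D)\le n^{-c}$;
- if $h$ is fixed and $D=o(L_h)$, then $R(n,D)\le n^{-h/(h+4)+o(1)}$;
- if $D$ is fixed, then $R(n,D)\le n^{-1+(4+o(1))/\log^*n}$.

*Proof.* Let $P_m$ and $Q_m$ be the conditional laws of $Y_m$ given $A,Y_1,\dots,Y_{m-1}$, under $P_\theta$ and $Q$. Their means are $f_m^*$ and $\hat f_m$. The law $Q_m$ is a mixture of $N(\mu,1)$ with $|\mu|\le B$, so it is sub-Gaussian with variance proxy $1+B^2$. The variational formula for divergence and the chain rule give
$$\sum_mE_\theta(\hat f_m-f_m^*)^2\le2(1+B^2)\sum_mE_\theta KL(P_m\|Q_m)\le2(1+B^2)KL(P_\theta\|Q).$$

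For the first case take $h=1$, $\eta=1/4$ and $t$ a large constant. For the second, let $t\to\infty$ and $\eta=1/t$. For the third, take $h=\lfloor(1-\varepsilon)\log^*n\rfloor$, $\eta=1/(4h)$ and $t=h^3$. Then $L_h$ exceeds a tower of exponentials of height $\varepsilon\log^*n-2$, so (1) holds, and $\gamma=(4+o(1))/h$. Finally let $\varepsilon\to0$. □

**Lemma 7** For every $\theta$,
$$E_\theta(\hat f_n-f_n^*)^2\le\frac{CL}{\sqrt n}\big(1+KL(P_\theta\|Q)\big).$$

*Proof.* Write $P,Q$ for the densities of $(A,Y)$, and put $\ell=\log(P/Q)$. Derivatives are taken in the labels, and integrals include a sum over graphs. Integration by parts, justified by the Gaussian tails, gives
$$E_P|\nabla\ell|^2=\int\nabla\ell\cdot\nabla P-\int\nabla(P/Q)\cdot\nabla Q=-E_P(\ell Z_P)+E_PZ_Q,\tag{6}$$
where $Z_P=\Delta P/P$, $Z_Q=\Delta Q/Q$ and $\Delta$ is the Laplacian.

We have $Z_P=E_P(|\epsilon|^2-n\mid A,Y)$, so Jensen's inequality gives $E_Pe^{|Z_P|/\sqrt n}\le C$. The same holds for $Z_Q$ under $Q$. The variational formula therefore yields $E_PZ_Q\le\sqrt n\,(KL(P\|Q)+C)$.

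For the other term, note that $P(\ell<-x)\le e^{-x}$, and that $\ell\le n^2L+C\sum_i(1+|Y_i|)$ by regularity of $Q_G$. Thus $E_P|\ell|\le KL(P\|Q)+2$ and $E_P\ell^2\le n^5$. Splitting according to whether $|Z_P|\le CL\sqrt n$ gives $E_P|\ell Z_P|\le CL\sqrt n\,(1+KL(P\|Q))$. By (6) and exchangeability,
$$E_P(\partial_n\ell)^2\le CLn^{-1/2}\big(1+KL(P\|Q)\big).$$

Now condition on $A,Y_1,\dots,Y_{n-1}$, and define
$$\tau(y)=\frac1{Q_n(y)}\int_y^\infty(z-\hat f_n)Q_n(z)\,dz .$$
Since $|(\log Q_n)'(z)+z|\le B$, for $y\ge0$ we have
$$|\tau(y)|\le\int_0^\infty(y+z+B)e^{Bz-yz-z^2/2}\,dz\le C.$$
The case $y\le0$ is symmetric. Integration by parts gives $f_n^*-\hat f_n=\int\tau\,(\partial_n\ell)\,P_n$, and the Cauchy-Schwarz inequality concludes the proof. □

**Theorem 3** Under (1), $R_{\rm last}(n,D)\le CLn^{\gamma-1/2}$. If $\log^*n-\log^*D\to\infty$, then $R_{\rm last}(n,D)\le n^{-1/2+o(1)}$.

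*Proof.* Combine Theorem 1 and Lemma 7. Under the last assumption, $D=o(L_h)$ for every fixed $h$. □

### Remarks

**Remark 1 (Comparison with GNW)** In each model, $f_m^*$ has the smallest risk among all functions of the data. The bounds therefore compare $\hat f_m$ at once with GNW estimators of every order, spectral methods and graph neural networks, even when these are tuned with knowledge of $\theta$. The Bayes risk itself need not vanish.

**Remark 2 (No locality assumption)** The predictor $f_m^*$ may depend on distant parts of the graph. The proof needs no decay of correlations, because Lemma 6 conditions on the positions at the boundary of each ball.

## 5 Lower bounds

In this section we show that the iterated logarithms belong to the problem. Lemma 8 says that information learned about $f$ must be paid for in excess risk. Lemma 9 provides a kernel for which many bits of $f$ can be learned. Logarithmic degrees are treated last.

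### 5.1 From information to excess risk

**Lemma 8** Fix $(\mathcal X,p,k)$. Let $\vartheta$ be a random parameter with finitely many values, and let each $f_\vartheta$ take values in $\{-B,B\}$. The mutual information $I=I(\vartheta;Y\mid A)$ satisfies
$$I\le Cn\,R(n,D),\qquad I\le C+CnL\,R_{\rm last}(n,D).$$

*Proof.* Let $N_\mu$ be the mixture of $N(-B,1)$ and $N(B,1)$ with mean $\mu$. Bounding divergence by $\chi^2$ gives $KL(N_\mu\|N_{\mu'})\le C(\mu-\mu')^2$. The predictive law of $Y_m$ given $\vartheta$ is $N_{f_m^*}$. For any estimator, clipped to $[-B,B]$,
$$I(\vartheta;Y_m\mid A,Y_1,\dots,Y_{m-1})\le E\,KL(N_{f_m^*}\|N_{\hat f_m})\le CE(\hat f_m-f_m^*)^2.$$
Summing over $m$ proves the first claim.

For the second, let $\xi_i=f_\vartheta(X_i)/B$, and let $I(\beta)$ be the information when $Y=\beta\xi+\epsilon$, with $0<\beta\le B$. Then $I(\beta)=I(\xi;Y\mid A)-I(\xi;Y\mid A,\vartheta)$. The identity $\frac d{d\beta}I(\xi;Y)=\beta E|\xi-E(\xi\mid Y)|^2$ of [GSV05], applied conditionally, and exchangeability give
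$$\beta I'(\beta)=n\beta^2E\big[E(\xi_n\mid A,Y,\vartheta)-E(\xi_n\mid A,Y)\big]^2.$$
Observing $Y_n$ updates both conditional means by the map
$$\mu\mapsto\frac{\mu+\tanh(\beta Y_n)}{1+\mu\tanh(\beta Y_n)},$$
which is $e^{2B|Y_n|}$-Lipschitz on $[-1,1]$. Also $|Y_n|\le B+|\epsilon_n|$. Hence $\beta I'(\beta)$ is at most $Cn$ times the smallest average excess risk at node $n$ under this prior, and so at most $CnR_{\rm last}$. Integrate from $\beta=B/\sqrt n$, where $I(\beta)\le B^2/2$, to $\beta=B$. □

### 5.2 A hierarchical kernel

**Sizes** Let $1/(2\log^*n)\le\alpha\le1/2$, and start from $\ell=\lceil\alpha\lg n\rceil$. While $\ell>1000$, create a level with parameters
$$r=\lceil(\lg\ell)^2\rceil,\qquad j=\lceil\ell/r\rceil\ge2,$$
and replace $\ell$ by $r+\lceil\lg j\rceil$. Finish with a level that has $r=\ell$ and $j=1$.

Number the levels $t=0,\dots,q$ in reverse order of creation, and put $N_t=2^{j_tr_t}$. Each step replaces $\ell$ by at most $\min(\ell/2,C\log^2\ell)$. It follows that $q\le\log^*n+C$, that $N_0\le C$, and that $\log N_{q-i}\le CL_{i+1}^2$ for each fixed $i\ge1$. Moreover $q\to\infty$, $N_q=n^\alpha e^{O(L_2^2)}$ and, for $t\ge1$,
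$$j_t2^{r_t}\le N_{t-1}\le2^{r_t+C\sqrt{r_t}},\qquad\lg j_t\le\sqrt{r_t},\qquad r_t\ge2^t.\tag{7}$$

**Positions** At each level $t$, a position has $j_t$ blocks $(\sigma,z)\in\{\pm1\}\times\{0,1\}^{r_t}$. All blocks are independent and uniform. To block $a$ of level $t$ we attach the vector
$$\psi_{t,a}=\big(\sigma(-1)^{\langle u,z\rangle}\big)_{u\in\{0,1\}^{r_t}},$$
which is centered and has identity covariance. Let $\Psi_t=\bigotimes_a\psi_{t,a}\in\{\pm1\}^{N_t}$.

Let $H_t$ be the Walsh-Hadamard matrix of size $N_t$, with entries $\pm1$. Then $g_t=H_t\Psi_t/N_t$ is a uniformly random coordinate vector, multiplied by the product of the signs $\sigma$ of level $t$. For $t\ge1$, let $\bar\psi_t\in\mathbb R^{N_{t-1}}$ be the concatenation of the $\psi_{t,a}$, padded with zeros. This is possible by (7).

**Kernel and regression function** Let $\phi$ be a centered injective function of the level 0 block, with values in $[-1,1]$. Define
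$$k(x,x')=\frac12+\frac{\phi(x)+\phi(x')}8+\frac1{8q}\sum_{t=1}^q\Big(\langle\bar\psi_t(x),g_{t-1}(x')\rangle+\langle\bar\psi_t(x'),g_{t-1}(x)\rangle\Big).$$
Each inner product lies in $[-1,1]$, so $0\le k\le1$. Different levels are independent. For $t\ge1$, the vectors $g_t$ and $\bar\psi_t$ are uncorrelated because $j_t\ge2$. Consequently
$$T_k(1)=\frac12+\frac\phi8,\qquad\bar\psi_t=8q\big(H_{t-1}T_k(\Psi_{t-1})-c_t\big),\tag{8}$$
where $c_t$ is a known constant vector, equal to zero unless $t=1$. Finally, let $\vartheta$ be uniform on $\{\pm1\}^{N_q}$, and put $f_\vartheta=B\langle\vartheta,g_q\rangle\in\{-B,B\}$.

Define $M_0=q^C$ and
$$M_t=\Big(2+\frac{Cq^3j_tN_{t-1}M_{t-1}}D\Big)^{j_t}.\tag{9}$$

**Lemma 9** Suppose that $D\le L$ and $N_qM_q\le n/L$. Then $I(\vartheta;Y\mid A)\ge cN_q$.

*Proof.* We recover most of $\vartheta$ by iterated neighbourhood averages. Divide the nodes into nearly equal groups $V_{-1},V_0,\dots,V_q$. Divide $V_{-1}$ into $2N_0$ nearly equal pools. For $t\ge1$, divide $V_{t-1}$ into $j_t$ nearly equal pools. Every pool has $n^{1-o(1)}$ nodes.

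*The statistics.* By (8), each coordinate of $\Psi_0$ is a fixed polynomial in $T_k(1)$ of degree less than $2N_0$. For $i\in V_0$, replace each power of $T_k(1)$ by a product of normalized degrees $(\lambda|S|)^{-1}\sum_{v\in S}a(i,v)$ into distinct pools $S$ of $V_{-1}$. This defines $\hat\Psi_0(i)$.

For $i\in V_t$ with $t\ge1$, let $S$ be pool number $a$ of $V_{t-1}$. Let $\hat\psi_{t,a}(i)$ be segment number $a$ of
$$8q\Big(\frac1{\lambda|S|}\sum_{v\in S}a(i,v)H_{t-1}\hat\Psi_{t-1}(v)-c_t\Big),$$
and put $\hat\Psi_t(i)=\bigotimes_a\hat\psi_{t,a}(i)$.

Let $E_t$ denote expectation given the positions and edges within the groups before $V_t$. Under this conditioning, the pairs $(X_i,\hat\Psi_t(i))$, $i\in V_t$, are i.i.d.

*The induction.* We show that the following hold with probability $1-o(1)$. For all $t\le q$,
$$\max_x\big|E_t(\hat\Psi_t(i)\mid X_i=x)-\Psi_t(x)\big|_\infty\le n^{-1/2+o(1)},\qquad E_t\,\hat\Psi_t(i)\hat\Psi_t(i)^\top\preceq M_t\,\mathrm{Id}.\tag{10}$$
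For all $t<q$ and all pools $S\subseteq V_t$,
$$\max_x\Big|\frac1{|S|}\sum_{v\in S}k(x,X_v)\hat\Psi_t(v)-T_k(\Psi_t)(x)\Big|_\infty\le n^{-1/2+o(1)},\qquad\frac1{|S|}\sum_{v\in S}\hat\Psi_t(v)\hat\Psi_t(v)^\top\preceq2M_t\,\mathrm{Id}.\tag{11}$$

For $t=0$, the normalized degrees are conditionally independent given $X_i$, with second moments at most $Cq$. Since $|\mathcal X|\le n^2$, Hoeffding's inequality shows that their conditional means are uniformly within $n^{-1/2+o(1)}$ of $T_k(1)$. This gives (10).

Next we deduce (11) from (10). For $t<q$, both $j_t$ and $\log N_t$ are at most $CL_2^2$. As long as the degrees involved are at most $L^2$, induction gives
$$\log|\hat\Psi_t(v)|_\infty\le(CL_2^2)^{t+2}\le L^{1/3}.$$
Given this bound at the previous level, the degree of $v$ exceeds $L^2$ with conditional probability at most $e^{-L^2}$, and $|\hat\Psi_t(v)|_\infty\le e^{CLL_2^2}$ in any case. Discarding that event therefore changes first and second moments by $o(1/n)$. Hoeffding's inequality, applied entrywise and for each $x$, now gives (11) except with probability $1/n$.

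Finally we deduce (10) at level $t$ from (11) at level $t-1$. Given $X_i=x$, the factors $\hat\psi_{t,a}(i)$ are independent. By (8), their means are entrywise within $n^{-1/2+o(1)}$ of $\psi_{t,a}(x)$, which proves the first part of (10). Each level multiplies the error by at most $Cqj_tN_{t-1}\le e^{CL_2^2}$, so the $o(1)$ is uniform over the $q$ levels.

Each edge has variance at most $\lambda$, and $H_{t-1}H_{t-1}^\top=N_{t-1}\mathrm{Id}$. The conditional second moment matrix of $\hat\psi_{t,a}(i)$ is therefore at most
$$\psi_{t,a}(x)\psi_{t,a}(x)^\top+\Big(1+\frac{Cq^3j_tN_{t-1}M_{t-1}}D\Big)\mathrm{Id},$$
where the term 1 absorbs the bias. Take the tensor product over $a$ and average over the independent blocks of $x$. This gives $M_t\,\mathrm{Id}$ and completes the induction.

*Recovery.* We have $\int f_\vartheta H_q\Psi_q\,dp=B\vartheta$. Put
$$\hat\vartheta=\frac1{B|V_q|}\sum_{i\in V_q}Y_iH_q\hat\Psi_q(i).$$
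When (10) holds,
$$N_q^{-1}E_q|\hat\vartheta-\vartheta|^2\le CqN_qM_q/n+N_qn^{-1+o(1)}=o(1).$$
The signs of $\hat\vartheta$ thus recover all but an expected fraction $o(1)$ of the bits of $\vartheta$. Since $A$ is independent of $\vartheta$, Fano's inequality for each bit gives the claim. □

**Theorem 4** For every $D\ge1$,
$$\min(R,R_{\rm last})\ge n^{-1+(1-o(1))/\log^*n}.$$
If $h\ge1$ is fixed and $D\ge\exp(L_{h+2}^3)$, then
$$\min(R,R_{\rm last})\ge n^{-h/(h+1)-o(1)}.$$

*Proof.* By monotonicity we may assume $D\le L$. Write $M_t=N_t^{e_t}$. From (7) and (9), $e_0\le C\log q$ and
$$e_t\le\big(1+Cr_t^{-1/2}\big)(1+e_{t-1})+Cr_t^{-1/2}\log q.\tag{12}$$
As $r_t\ge2^t$, this gives $e_q\le q+C\log q\le(1+o(1))\log^*n$. Lemma 9 applies with $\alpha=(1-\varepsilon)/\log^*n$. Lemma 8 proves the first claim as $\varepsilon\to0$.

Under the second assumption, $\log N_{t-1}\le CL_{h+2}^2=o(\log D)$ for all $t\le q-h$, and $\log q=o(\log D)$. By induction in (9), $M_t\le3^{j_t}\le N_t$ for $1\le t\le q-h$. Hence $e_{q-h}\le2/r_{q-h}=o(1)$. Applying (12) to the last $h$ levels gives $e_q\le h+o(1)$. Take $\alpha=(1-\varepsilon)/(h+1)$ and conclude as before. □

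### 5.3 Logarithmic degrees

**Theorem 5** If $D\ge C\log n$, then $R(n,D)$ and $R_{\rm last}(n,D)$ both equal $B^2-o(1)$.

*Proof.* Let $p$ be uniform on $n^3$ points. Choose the entries of $k$ as independent fair bits, subject to symmetry. Choose the values of $f$ independently and uniformly in $\{-B,B\}$. With probability at least $1-1/n$ the positions are distinct. On that event $f(X_m)$ is independent of the data used to predict it, so every estimator has average risk at least $B^2-o(1)$.

It remains to show that a predictor which knows $k$ can recover all the positions. Condition on distinct positions. Call an injective assignment $x'=(x'_1,\dots,x'_n)$ *compatible* if $k(x'_i,x'_j)=1$ on every edge of $A$. The true assignment is compatible.

Suppose that $x'$ differs from it at exactly $s$ nodes. At least $s(n-2)/2$ pairs satisfy $\{x'_i,x'_j\}\ne\{X_i,X_j\}$. Each such pair involves two entries of $k$, and each entry is involved in at most two pairs. We can therefore select a third of these pairs so that their entries are disjoint.

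Independently and with probability $\lambda/4$, each selected pair is an edge of $A$ with $k(x'_i,x'_j)=0$. So $x'$ is compatible with probability at most $e^{-csD}$. There are at most $n^{4s}$ such assignments, and $\sum_{s\ge1}n^{4s}e^{-csD}=o(1)$. The average Bayes risk is thus $o(1)$, uniformly in $m$. □

### Remarks

**Remark 3 (The nearly parametric range)** If $\log^*n-\log^*D\to\infty$, Theorems 2 and 4 give $R=n^{-1+o(1)}$. Otherwise $D\ge L_h$ along a subsequence for some fixed $h$, and Theorem 4 excludes this rate.

**Remark 4 (Positive definite kernels)** The upper bounds include the positive definite kernels of [Gjo22]. The lower bounds use indefinite kernels, and the rates over the smaller class may be better.

**Remark 5 (What remains open)** We conjecture that $n^{-h/(h+1)}$ is the exact rate in the second main result, up to a factor $n^{o(1)}$. For a single unlabeled node at bounded degree, our bounds leave the exponent between $1/2$ and $1$.

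## References

[Ban19] Nikhil Bansal. "On a generalization of iterated and randomized rounding". In: *Proceedings of STOC* (2019).

[BFJ23] Aseem Baranwal, Kimon Fountoulakis, and Aukosh Jagannath. "Optimality of message-passing architectures for sparse graphs". In: *Advances in Neural Information Processing Systems* 36 (2023).

[CDKS26] Juntong Chen, Claire Donnat, Olga Klopp, and Johannes Schmidt-Hieber. *Semi-Supervised Learning on Graphs using Graph Neural Networks*. 2026. arXiv:2602.17115.

[DT04] Jean-Claude Deville and Yves Tillé. "Efficient balanced sampling: the cube method". In: *Biometrika* 91.4 (2004).

[Gjo22] Martin Gjorgjevski. *Graphical Nadaraya Watson estimator*. Report, May 2022.

[GKBD24] Martin Gjorgjevski, Nicolas Keriven, Simon Barthelmé, and Yohann De Castro. *Node Regression on Latent Position Random Graphs via Local Averaging*. 2024. arXiv:2410.21987.

[GKKW02] László Györfi, Michael Kohler, Adam Krzyżak, and Harro Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

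[GSV05] Dongning Guo, Shlomo Shamai, and Sergio Verdú. "Mutual information and minimum mean-square error in Gaussian channels". In: *IEEE Transactions on Information Theory* 51.4 (2005).

[JZ09] Wenhua Jiang and Cun-Hui Zhang. "General maximum likelihood empirical Bayes estimation of normal means". In: *The Annals of Statistics* 37.4 (2009).

[KTV17] Olga Klopp, Alexandre B. Tsybakov, and Nicolas Verzelen. "Oracle inequalities for network models and sparse graphon estimation". In: *The Annals of Statistics* 45.1 (2017).

[KV26] Nicolas Keriven and Yann Viegas. *A theory of inductive node-level generalization from a single large graph*. 2026. arXiv:2611.30937.

[Pie87] Albrecht Pietsch. *Eigenvalues and s-Numbers*. Cambridge University Press, 1987.

[PW16] Yury Polyanskiy and Yihong Wu. "Wasserstein continuity of entropy and outer bounds for interference channels". In: *IEEE Transactions on Information Theory* 62.7 (2016).

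[RGW18] Denis Rosset, Nicolas Gisin, and Elie Wolfe. "Universal bound on the cardinality of local hidden variables in networks". In: *Quantum Information and Computation* 18 (2018).

[TSP13] Minh Tang, Daniel L. Sussman, and Carey E. Priebe. "Universally consistent vertex classification for latent positions graphs". In: *The Annals of Statistics* 41.3 (2013).

[Tsy08] Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2008.

[YB99] Yuhong Yang and Andrew Barron. "Information-theoretic determination of minimax rates of convergence". In: *The Annals of Statistics* 27.5 (1999).
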